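\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Jac}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf Sharp Thresholds for Spatial Interference Detection with Unknown Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Yang and Yao (2024) showed that the interference neighbors of $N$ spatial units can be located from $n$ rounds of data when spillovers are additive, each unit has at most $s$ neighbors, and the squared effects exceed a multiple of $\sigma^2s\log(Nn)/n$. We let the treatments interact in an unknown way up to order $d$. We find the exact squared signal level at which detection becomes consistent in the Jaccard index, optimizing over all non-adaptive experiments. For $s\gg\log N$ this level is $2r_d\sigma^2\log(N/s)/n$, where $r_d=d^d/(d-1)^{d-1}$. For $s^{d-1}\ll\log N$ the constant $r_d$ drops to $d$. A split-plot experiment attains the first level in polynomial time, while independent randomization misses it by an unbounded factor. The method controls the false discovery rate in finite samples, needs no structure on the direct effects, and allows any spatial dependence of the errors.
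\end{abstract}

\noindent{\it Keywords:} interference detection, minimax threshold, split-plot design, unknown interactions.

\section{Introduction}

In spatial experiments, treating one unit often changes the outcomes of others. Methods that account for this usually take as given which units affect which. When that structure is unknown it must be learned, and the experimenter needs to know how to randomize and how weak a spillover can still be found. We answer both questions without assuming that spillovers add up.

Randomization tests such as those of \citet{athey} decide whether interference is present. \citet{zyy} posed the finer problem of locating the neighbors of every unit. Their model has $N$ units, low-rank direct effects, and at most $s$ additive spillovers per unit. Their main detection result, Theorem 4, gives consistency in the Jaccard index after $n$ rounds if every nonzero spillover is at least a large multiple of
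\begin{equation}\label{eq:zyy}
\sigma\sqrt{s\log(N^2n)/n}.
\end{equation}
It requires weakly correlated treatments, spatially independent sub-Gaussian errors, and $\log^7(N^2n)\lesssim n$. They leave nonparametric responses and spatially correlated errors as open problems. Additivity is a real restriction: if an outcome depends on the product of two balanced $\pm1$ treatments, both linear coefficients vanish.

Related results fall into three groups. The first concerns additive models, where the factor $s$ in \eqref{eq:zyy} is known to be removable \citep{lounici}. Here the critical squared signal is $2\sigma^2\log(N/s)/n$; see \citet{butucea} and \citet{abraham} for sequence models and \citet{ndaoud} for regression. The second concerns non-additive interference. \citet{cortez} estimate effects under low-order interactions on a known network. For unknown networks, \citet{agarwal} fit sparse Fourier expansions, and \citet{gleich} analyze a scheme that treats one unit at a time and so takes at least $N$ rounds. The third concerns functions of a few relevant variables. \citet{comminges} give conditions for selecting them in smooth regression, and \citet{bshouty} count the noiseless queries needed for Boolean functions. \citet{doornmalen} obtain rates for uniform estimation of polynomials. The theory of screening experiments \citep{malyutov,scarlett} gives exact constants for specified response models. To our knowledge, no earlier work gives the threshold for an unknown polynomial response when the design is also optimized.

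In this paper each response is an unknown polynomial of degree at most $d$ in the treatments. The strength of a neighbor is the root mean square of its effect. For fixed $d\ge2$ and sufficiently many rounds, our main result, Theorem~\ref{thm:sharp}, shows that the critical squared strength is
\begin{equation}\label{eq:main}
\frac{2\sigma^2\log(N/s)}{n}\times
\begin{cases}
r_d=d^d/(d-1)^{d-1}, & s\gg\log N,\\
d, & s^{d-1}\ll\log N.
\end{cases}
\end{equation}
For pairwise interactions the constant thus moves from $2$ to $4$ as $s$ passes $\log N$.

We make three contributions. First, we strengthen the detection theorem of \citet{zyy} for randomized experiments. The factor $s$ is replaced by $r_d<ed$, and additivity, low rank and spatial independence are all dropped. Second, we prove that no non-adaptive design improves on \eqref{eq:main}. The bound with $r_d$ is the main technical step, since the usual signal-energy argument gives only $d$. It rests on a new inequality for entrywise powers of Gram matrices. Third, we show that the design matters. At signal levels where our experiment is consistent, independent randomization can leave every detector with a Jaccard index tending to zero.

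Section~\ref{sec:model} sets up the model, and Section~\ref{sec:method} describes the experiment and the detector. Section~\ref{sec:theory} states the guarantees and lower bounds. Section~\ref{sec:conclude} lists what remains open. All proofs are in the Appendix.

\section{Low-order and Sparse Treatment Effect Model}\label{sec:model}

\subsection{Potential outcomes and interference strength}

Index the units by $u,j\in\{1,\dots,N\}$ and the rounds by $i\in\{1,\dots,n\}$. Under the treatment vector $x\in\{-1,1\}^N$, the potential outcome of unit $u$ in round $i$ is
\begin{equation}\label{eq:model}
Y_{iu}(x)=X_{iu}^\top\beta_u+f_u(x)+\varepsilon_{iu}.
\end{equation}
We assign $M_i$ and observe $Y_{iu}=Y_{iu}(M_i)$. The state variables $X_{iu}\in\mathbb R^p$ are nonrandom and otherwise arbitrary, with $p$ fixed. A \emph{design} is a distribution of $M=(M_1,\dots,M_n)$ chosen before any outcome is seen, and $M$ is always independent of the errors. In the \emph{independent design}, all entries of $M$ are independent uniform signs.

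Write $\chi_T(x)=\prod_{j\in T}x_j$, and let $\|g\|_q$ be the $L^q$ norm of $g$ under uniform $x$. Each response has a unique expansion $f_u=\sum_T\gamma_{u,T}\chi_T$. Half the effect on $u$ of switching the treatment of $j$ is
\[
D_jf_u=\sum_{T\ni j}\gamma_{u,T}\chi_{T\setminus\{j\}}.
\]
We call $\theta_{uj}=\|D_jf_u\|_2$ the \emph{strength} of $j$ on $u$. The neighbor set is $\mathcal N_u=\{j\ne u:\theta_{uj}>0\}$. It is the smallest set satisfying the sparse interference assumption of \citet{zyy}. The target is $J=\{(u,j):j\in\mathcal N_u\}$, and a detector $\hat J$ is scored by
\[
\Jac(J,\hat J)=|J\cap\hat J|/|J\cup\hat J|.
\]

\subsection{The model assumptions}

\begin{assum}\label{as:f}
Every $f_u$ has degree at most $d$, $|\mathcal N_u|\le s$, and $J\neq\emptyset$.
\end{assum}

\begin{assum}\label{as:e}
For each $u$, the errors $\varepsilon_{1u},\dots,\varepsilon_{nu}$ are independent and centered, with $\E\varepsilon_{iu}^2\le\sigma_u^2$ and $\E\varepsilon_{iu}^4\le\kappa_0\sigma_u^4$ for a constant $\kappa_0$.
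\end{assum}

The model of \citet{zyy} is the case $d=1$. There $\gamma_{u,\{u\}}$ is the direct effect and $\theta_{uj}$ is the absolute interference coefficient. At the other extreme, $d=s+1$ allows every response with $s$ neighbors. Nothing is assumed about dependence across units.

Limits are taken as $N\to\infty$. We set $r_1=1$, so that for all $d\geq 1$
\begin{equation}\label{eq:rd}
1/r_d=\max_{0\le q\le1}q(1-q)^{d-1},
\end{equation}
with the maximum at $q=1/d$. For vectors, $\|\cdot\|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell_1$ norm.

\section{Design, Estimation and Detection Procedures}\label{sec:method}

\subsection{Split-plot design}

Choose integers $n_0\geq0$ and $K\geq1$. Put $m=\lfloor(n-n_0)/(dK)\rfloor$ and $n_1=dKm$. The first $n_0$ rounds form a pilot that follows the independent design. The next $n_1$ rounds form $dK$ independent blocks of length $m$, and any remaining rounds are ignored.

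In each block, every unit is independently \emph{free} with probability $1/d$ and \emph{held} otherwise. A held unit keeps one uniform sign for the whole block. A free unit receives a fresh uniform sign in each round. Let $\mathcal K_j$ be the set of blocks in which $j$ is free.

An interaction with exactly one free unit acts within the block as a main effect of that unit. This is the random restriction method of Boolean analysis \citep[Section 3.3]{odonnell}, carried out as a split-plot experiment \citep{yates}. For $d=1$ it is the independent design.

\subsection{Estimation procedure}

The pilot is used to keep large effects from acting as noise, an idea taken from \citet{ndaoud}. Let $\Psi$ have columns $\psi_T=(\chi_T(M_i))_{i\le n_0}$ for $1\le|T|\le d$. Let $Q_u$ project onto the orthogonal complement of the constant vector and the state variables of $u$ in the pilot. With $Y_u^0$ the pilot outcomes, compute the square-root lasso \citep{belloni}
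\[
\hat\gamma_u\in\arg\min_\gamma\ n_0^{-1/2}\|Q_u(Y_u^0-\Psi\gamma)\|+\lambda|\gamma|_1,
\qquad \lambda=2\sqrt{2(d+2)\log N/n_0}.
\]
Put $\hat f_u=\sum_T\hat\gamma_{u,T}\chi_T$, or $\hat f_u=0$ if $n_0=0$. Let $\hat f_u^{-j}$ be $\hat f_u$ with all terms containing $j$ deleted.

\subsection{Detection of interference}

Fix $j\ne u$ and $k\in\mathcal K_j$, and let $x_{jk}\in\{-1,1\}^m$ list the treatments of $j$ in block $k$. Within this block, let $P_{uk}$ project onto the span of the constant, the state variables of $u$ and the treatments of $u$. Let $R_{ujk}$ be the result of applying $I-P_{uk}$ to the vector with entries $Y_{iu}-\hat f_u^{-j}(M_i)$. For $\omega\in(0,1)$, and with $0/0=0$, define
\[
Z_{ujk}=\frac{\langle x_{jk},R_{ujk}\rangle}{\|R_{ujk}\|},\qquad
E_{uj}=\prod_{k\in\mathcal K_j}\sqrt{1-\omega}\,\exp(\omega Z_{ujk}^2/2).
\]
Testing a randomized treatment against a residual that does not involve it follows \citet{liu}. We select pairs by the e-BH rule of \citet{wang} at level $\alpha$. Let $\hat k$ be the largest $k$ such that at least $k$ pairs have $E_{uj}\ge N^2/(\alpha k)$, and set
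\[
\hat J=\{(u,j):E_{uj}\ge N^2/(\alpha\hat k)\},
\]
with $\hat J=\emptyset$ if there is no such $k$. The noise levels and signal strengths are not inputs. The cost is polynomial in $n$ and $N^d$, and is polynomial in $n$ and $N$ for every $d$ when $n_0=0$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Estimation error bound}

The part of the response that the pilot and the projections fail to remove has size
\[
\rho_u=\min_{c_0,c_1}\|f_u-\hat f_u-c_0-c_1x_u\|_4 .
\]

\begin{thm}\label{thm:pilot}
Let Assumption~\ref{as:f} hold with $d$ fixed, and let $n_0/(s^d\log N)\to\infty$. With probability tending to one, for all $u$,
\[
\rho_u\le C_d\sqrt{s^d\log N/n_0}\cdot\|\varepsilon_u^0\|/\sqrt{n_0},
\]
where $\varepsilon_u^0$ is the vector of pilot errors and $C_d$ depends only on $d$.
\end{thm}

This is a standard type of lasso bound, included to keep the argument self-contained.

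\subsection{Size analysis}

\begin{thm}\label{thm:size}
Under model \eqref{eq:model}, for arbitrary responses, arbitrary errors and all tuning parameters, $\E E_{uj}\le1$ whenever $(u,j)\notin J$, and
\[
\E\frac{|\hat J\setminus J|}{\max(|\hat J|,1)}\le\alpha .
\]
\end{thm}

In particular, rejecting the global null $J=\emptyset$ when $\hat J\ne\emptyset$ is a level $\alpha$ test in finite samples. Misspecifying $d$ affects only the power.

\subsection{Power and detection accuracy}

\begin{assum}\label{as:r}
One of the following holds.

(a) The order $d$ is fixed and $n_0/(s^d\log N)\to\infty$.

(b) The order $d$ may grow, $n_0=0$, $\max_u\rho_u/\sigma_u\to0$, and $\|D_jf_u\|_4\le\kappa\theta_{uj}$ on $J$ for a constant $\kappa$.
\end{assum}

Case (a) places no upper bound on the effects. Case (b) covers spillovers that are weak relative to the noise, with interactions of any order.

\begin{thm}\label{thm:jac}
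Let Assumptions~\ref{as:f}--\ref{as:r} hold and put $L=\log(N^2/|J|)$. Suppose that $K\to\infty$, $K^2=o(L)$ and $n_1/(dL)\to\infty$. Take $\alpha=1/K$ and $\omega=1-1/K$. If, for a fixed $\eta>0$,
\begin{equation}\label{eq:signal}
\theta_{uj}^2\ge(2+\eta)\,r_d\,\sigma_u^2L/n_1\qquad\text{for all }(u,j)\in J,
\end{equation}
then $\E\Jac(J,\hat J)\to1$, uniformly over the models satisfying these conditions.
\end{thm}

For $d=1$, condition \eqref{eq:signal} improves \eqref{eq:zyy} by a factor of order at least $\sqrt s$ and reaches the known additive constant. For $d=s+1$ in case (b), a signal of the order \eqref{eq:zyy} suffices for responses with no additive structure at all. A larger constant gives exact recovery.

\begin{thm}\label{thm:exact}
Let Assumptions~\ref{as:f}, \ref{as:e} and \ref{as:r}(a) hold, with $(n-n_0)/\log N\to\infty$ and $\E\exp\{\varepsilon_{iu}^2/(\kappa_1\sigma_u^2)\}\le2$ for a constant $\kappa_1$. There are constants $C_1,C_2$, depending only on $d$ and $p$, with the following property. If $K=\lceil C_1\log N\rceil$, $\omega=1/2$, $\alpha=N^{-3}$ and $\theta_{uj}^2\ge C_2\sigma_u^2\log N/n_1$ on $J$, then $\Prob(\hat J=J)\to1$.
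\end{thm}

\subsection{The sharp threshold}

Now let all errors be independent $N(0,\sigma^2)$ with $\sigma$ known. Let $\mathcal F(r)$ consist of the models satisfying Assumption~\ref{as:f} with $|J|\ge Ns/2$ and
\[
\min_{(u,j)\in J}\theta_{uj}^2\ge a^2:=2r\sigma^2\log(N/s)/n .
\]
The best worst-case accuracy, over all designs and detectors, is
\[
\Jac^*(r)=\sup_{\text{design},\,\hat J}\ \inf_{\mathcal F(r)}\E\Jac(J,\hat J).
\]

\begin{thm}\label{thm:sharp}
Fix $d\ge2$, $r>0$ and $c\in(0,1)$. Suppose that $d\le s\le N^{1-c}$ and $n/(s^d\log N)\to\infty$.

(a) For all such $s$, $\Jac^*(r)\to1$ if $r>r_d$, and this is attained by the procedure of Section~\ref{sec:method}. Also $\limsup\Jac^*(r)\le r/d$.

(b) If $s/\log N\to\infty$, then $\limsup\Jac^*(r)\le r/r_d$. Hence the threshold is $r_d$.

(c) If $s^{d-1}/\log N\to0$ and $n\ge\log^5N$, then $\Jac^*(r)\to1$ for $r>d$. Hence the threshold is $d$.

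(d) If $s/\log N\to\infty$ and the independent design is used, then $\inf_{\mathcal F(r)}\E\Jac(J,\hat J)\to0$ for every detector. This holds even if $r$ grows, provided $r^2=o(s^{d-1}/\log N)$.
\end{thm}

The two constants can be interpreted as follows. With few neighbors, there are few enough interactions to fit jointly, and the information in a $d$-way term is shared among its $d$ units. With many neighbors, a term is useful only when one of its units varies and the others stay fixed. The best frequency of this event is \eqref{eq:rd}, the expression that also governs slotted random access channels \citep{roberts}. Lemma~\ref{lem:key} turns this picture into a bound for every treatment matrix.

The bound $r/d$ also holds for growing $d\le s$. When $n\gg s\log N$ it is proved on responses satisfying Assumption~\ref{as:r}(b). So the constant in \eqref{eq:signal} is within a factor $e$ of optimal in that case too.

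\section{Concluding Remarks}\label{sec:conclude}

We have found the exact detection threshold under unknown interactions in two regimes, which for $d=2$ leave out only $s\asymp\log N$. For $d\ge3$ and $\log^{1/(d-1)}N\lesssim s\lesssim\log N$, we show only that the constant lies between $d$ and $r_d$. The detector used for Theorem~\ref{thm:sharp}(c) searches over subsets and is not computationally efficient.

Our guarantees require the experimenter to control the randomization, whereas \citet{zyy} also allow weakly correlated observational treatments. We do not know whether designs that react to past outcomes can beat $r_d$. The constants are asymptotic, and we have not studied their accuracy numerically.

\appendix
\section{Proofs}

We use three standard facts. First, for independent uniform signs $\zeta$ and a fixed vector $v$, $\E e^{\langle v,\zeta\rangle}\le e^{\|v\|^2/2}$. This gives Hoeffding's inequality $\Prob(|\langle v,\zeta\rangle|>t\|v\|)\le2e^{-t^2/2}$. Second, a polynomial $g$ of degree at most $d$ satisfies $\|g\|_4\le3^{d/2}\|g\|_2$ \citep[Theorem 9.21]{odonnell}. By H\"older's inequality, it follows that $\|g\|_1\ge3^{-d}\|g\|_2$. Third, the entrywise product $A\circ B$ of positive semidefinite matrices is positive semidefinite (Schur's theorem). The letter $C$ denotes constants that do not depend on $N$.

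\subsection{Proof of Theorem~\ref{thm:pilot}}

Drop the index $u$ and write $\varepsilon$ for the pilot errors. Each $\psi_T$ consists of independent signs, and there are at most $N^d$ columns. Apply Hoeffding's inequality, given the errors, to $Q\varepsilon$ and to an orthonormal basis of the range of $I-Q$. With probability at least $1-2(p+2)/N$, for all $u$ and $T$,
\begin{equation}\label{eq:hoef}
|\psi_T^\top Q\varepsilon|\le\tfrac12\lambda\sqrt{n_0}\,\|Q\varepsilon\|,\qquad
\|(I-Q)\psi_T\|\le\tfrac12\lambda\sqrt{(p+1)n_0}.
\end{equation}
Let
\[
\xi=\sup_{|\delta|_1\le1}\Big|\,n_0^{-1}|\Psi\delta|_1-\big\|\textstyle\sum_T\delta_T\chi_T\big\|_1\Big|.
\]
Symmetrization and contraction \citep[Theorem 4.12]{ledoux} give $\E\xi\le4\{2\log(2N^d)/n_0\}^{1/2}\le C\lambda$. Since $n_0^{-1/2}\|\Psi\delta\|\ge n_0^{-1}|\Psi\delta|_1$, on the event \eqref{eq:hoef} every $\delta$ satisfies
\begin{equation}\label{eq:re}
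n_0^{-1/2}\|Q\Psi\delta\|\ge3^{-d}\|\delta\|-(\xi+C\lambda)|\delta|_1 .
\end{equation}

Now take $\delta=\hat\gamma-\gamma$. The support $\mathcal T$ of $\gamma$ has size at most $t=(s+1)^d$. Put $\bar\sigma=\|Q\varepsilon\|/\sqrt{n_0}$ and $\hat\sigma=\|Q(\varepsilon-\Psi\delta)\|/\sqrt{n_0}$. Convexity of the norm with \eqref{eq:hoef}, and then optimality of $\hat\gamma$, give
\[
-\tfrac12\lambda|\delta|_1\le\hat\sigma-\bar\sigma\le\lambda(|\delta_{\mathcal T}|_1-|\delta_{\mathcal T^c}|_1).
\]
Hence $|\delta|_1\le4\sqrt t\,\|\delta\|$, and
\[
n_0^{-1}\|Q\Psi\delta\|^2=\hat\sigma^2-\bar\sigma^2+2n_0^{-1}\varepsilon^\top Q\Psi\delta
\le3\lambda\bar\sigma|\delta|_1+\lambda^2|\delta|_1^2 .
\]
We have $\lambda\sqrt t\to0$ and $\xi\sqrt t=o_P(1)$. Comparing with \eqref{eq:re} gives $\|\delta\|\le13\cdot9^d\lambda\sqrt t\,\bar\sigma$ for all $u$, with probability tending to one. Finally, $\rho_u\le3^{d/2}\|\delta\|$. \qed

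\subsection{Proof of Theorem~\ref{thm:size}}

Let $(u,j)\notin J$ with $j\neq u$. Condition on the errors, the pilot, the free sets, and all treatments except $x_{jk}$, $k\in\mathcal K_j$. The residuals $R_{ujk}$ are then fixed. So the $Z_{ujk}$ are independent and satisfy $\E e^{tZ_{ujk}}\le e^{t^2/2}$. With $G$ an independent standard normal variable,
\[
\E e^{\omega Z_{ujk}^2/2}=\E e^{\sqrt\omega GZ_{ujk}}\le\E e^{\omega G^2/2}=(1-\omega)^{-1/2}.
\]
Thus $\E E_{uj}\le1$. If $\hat J\neq\emptyset$, then $|\hat J|=\hat k$ by maximality, and each selected pair has $1/\hat k\le\alpha E_{uj}/N^2$. The false discovery proportion is therefore at most $\alpha N^{-2}\sum_{(u,j)\notin J}E_{uj}$. Take expectations. \qed

\subsection{Proof of Theorem~\ref{thm:jac}}

Fix $(u,j)\in J$, rescale so that $\sigma_u=1$, and drop the indices $u,j$. All bounds below are uniform in the pair and the model. In both cases of Assumption~\ref{as:r} we have $\rho=o_P(1)$ and $\|D_jf\|_4\le\kappa\theta$. In case (a) this follows from Theorem~\ref{thm:pilot}, with $\kappa=3^{d/2}$.

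Condition on the pilot treatments, the pilot errors of $u$, and $\mathcal K_j$. Note that $|\mathcal K_j|=K\{1+o_P(1)\}$. Sums over $k$ run over $\mathcal K_j$.

\emph{Step 1: one block.} Let $g$ be the average over $x_j$ of $f-\hat f-c_0-c_1x_u$, with $c_0,c_1$ attaining $\rho$. Then $\|g\|_4\le\rho$. Put $h=x_jD_jf+g$, so that $\|h\|_4\le\kappa\theta+\rho$. Let $w_k$ be the vector with entries $h(M_i)+\varepsilon_i$ for $i$ in block $k$. Then $R_k=(I-P_k)w_k$, and so
\begin{equation}\label{eq:block}
|\langle x_k,w_k\rangle|\le(|Z_k|+\|P_kx_k\|)\|w_k\|,\qquad \E\|P_kx_k\|^2\le p+2.
\end{equation}

Given the free set and held signs of block $k$, the variables $M_{ij}\{h(M_i)+\varepsilon_i\}$ are independent. Their common mean is
\[
b_k=\sum_{T\ni j}\gamma_T\,\chi_{T\setminus\{j\}}(M_i)\,1\{\text{all units of }T\setminus\{j\}\text{ are held}\}.
\]
The $b_k$ are independent and identically distributed, and $b_k$ is a conditional mean of $D_jf(M_i)$. Each $M_i$ is marginally uniform. By orthogonality and Jensen's inequality,
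\begin{equation}\label{eq:b}
\nu^2:=\E b_k^2=\sum_{T\ni j}(1-1/d)^{|T|-1}\gamma_T^2\ge\frac d{r_d}\theta^2\ge\frac{\theta^2}e,
\qquad \E b_k^4\le e^2\kappa^4\nu^4 .
\end{equation}

\emph{Step 2: combining blocks.} Put $S_1=\sum_kb_k\langle x_k,w_k\rangle$, $S_2^2=\sum_kb_k^2\|w_k\|^2$ and $\|Z\|^2=\sum_kZ_k^2$. By \eqref{eq:block} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|Z\|\ge S_1/S_2-O_P(\sqrt K).
\end{equation}
Chebyshev's inequality and \eqref{eq:b} give $\sum_kb_k^2=K\nu^2\{1+o_P(1)\}$. Also $\E\{b_k^2h(M_i)^2\}\le C\nu^2(\theta+\rho)^2$ by Cauchy--Schwarz. Conditional independence then gives
\[
\E\Big(S_1-m\sum_kb_k^2\Big)^2\le|\mathcal K_j|\,m\nu^2\{1+C(\theta+\rho)^2\}.
\]
Since $Km\to\infty$, $Km\nu^2\ge n_1\theta^2/r_d\to\infty$ and $\theta\le\sqrt e\,\nu$, we obtain
\[
S_1=Km\nu^2\{1+o_P(1)\}.
\]

Next, $m/K=n_1/(dK^2)\to\infty$. By Chebyshev's inequality and a union bound, the errors of every block in $\mathcal K_j$ have squared norm at most $m\{1+o_P(1)\}$. The triangle inequality, with Markov's inequality for the terms in $h$, gives
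\[
S_2\le\sqrt{Km}\,\nu\,\{1+o_P(1)+\theta\,O_P(1)\}.
\]
Hence \eqref{eq:cs} becomes
\[
\|Z\|\ge\frac{\sqrt{n_1/r_d}\;\theta\,\{1-o_P(1)\}}{1+o_P(1)+\theta\,O_P(1)}-O_P(\sqrt K).
\]
The map $\theta\mapsto\theta/(A+B\theta)$ is increasing for $A,B>0$. So we may replace $\theta$ by its lower bound in \eqref{eq:signal}, which tends to zero. This yields $\|Z\|^2\ge\{2+\eta-o_P(1)\}L$, and
\[
\log E_{uj}=\tfrac12\omega\|Z\|^2-\tfrac12|\mathcal K_j|\log K\ge\{1+\eta/2-o_P(1)\}L .
\]
With probability tending to one, this exceeds $L+\log(2K)=\log\{2N^2/(\alpha|J|)\}$.

\emph{Step 3: the Jaccard index.} Let $\varphi$ be the fraction of pairs in $J$ with $E_{uj}<2N^2/(\alpha|J|)$. Step 2 shows that $\E\varphi\to0$. If $\varphi\le1/2$, then $\hat k\ge|J|/2$ and all other pairs of $J$ are selected. Thus $|J\setminus\hat J|/|J|\le2\varphi$ in every case. By Theorem~\ref{thm:size}, $\E\{1-\Jac(J,\hat J)\}\le\alpha+2\E\varphi\to0$. \qed

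\subsection{Proof of Theorem~\ref{thm:exact}}

A selected pair has $E_{uj}\ge1/\alpha=N^3$. By Theorem~\ref{thm:size} and Markov's inequality, a false selection has probability at most $1/N$. It remains to show that $E_{uj}\ge N^2/\alpha=N^5$ on all of $J$.

Chernoff's bound gives $\Prob(\|\varepsilon_u^0\|^2>\kappa_1\sigma_u^2n_0)\le(2/e)^{n_0}$. So Theorem~\ref{thm:pilot} gives $\max_u\rho_u/\sigma_u\le1$ with probability tending to one. Fix $(u,j)\in J$, condition on the pilot of $u$ with $\rho_u\le\sigma_u=1$, and use the notation of Step 1 above.

Suppose that $j$ is free in block $k$. The Paley--Zygmund inequality and \eqref{eq:b} give $|b_k|\ge\theta/\sqrt{2e}$ with probability at least $\pi=1/(4e^2\kappa^4)$. Both $\|w_k\|^2$ and $(\langle x_k,w_k\rangle-mb_k)^2$ have mean at most $Cm(1+\theta)^2$. By Markov's inequality and \eqref{eq:block}, there is $C'=C'(d,p)$ such that, with probability at least $\pi/2$,
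\[
|Z_k|\ge\frac{\sqrt m\,\theta}{C'(1+\theta)}-C'.
\]
The $dK$ blocks are independent. Taking $C_1=48/\pi$, Chernoff's bound shows that at least $K\pi/4$ blocks have $j$ free and satisfy this inequality, except with probability $e^{-K\pi/16}\le N^{-3}$.

Now $m\to\infty$ and $m\theta^2\ge C_2/(2dC_1)$. So the lower bound on $|Z_k|$ exceeds any prescribed constant once $C_2$ and $N$ are large. Then
\[
\log E_{uj}\ge\tfrac14\|Z\|^2-\tfrac12dK\log2\ge5\log N .
\]
A union bound over $J$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}: upper bounds}

For (a), apply Theorem~\ref{thm:jac} with $n_0=\lceil(ns^d\log N)^{1/2}\rceil$ and $K=\lceil\log\log N\rceil$. Then $n_1/n\to1$ and $L=\log(N/s)+O(1)\asymp\log N$.

For (c), let $\sigma=1$ and use the independent design in all $n$ rounds. Define $\psi_T$ and $Q=Q_u$ from these rounds. For a set $B$ of at most $s$ units other than $u$, let $\Pi_B$ project onto the span of
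\[
\{Q\psi_T:T\subset B\cup\{u\},\ 1\le|T|\le d\}.
\]
Fix $r'\in(1,r/d)$, and let $\hat{\mathcal N}_u$ maximize $\|\Pi_BY_u\|^2-2r'|B|\log N$ over these sets. Note that $\log(N/s)\sim\log N$ here.

By Hoeffding's inequality, as in \eqref{eq:hoef}, with probability tending to one
\[
\max_{T,T'}\big|n^{-1}\psi_T^\top Q\psi_{T'}-1\{T=T'\}\big|\le C\sqrt{\log N/n}.
\]
We have $s^{2d}=o(\log^4N)$ and $n\ge\log^5N$. So the Gram matrix of any $(2s+1)^d$ of the vectors $Q\psi_T/\sqrt n$ is within $o(1)$ of the identity in operator norm, uniformly.

Let $A=\mathcal N_u$ and $B\ne A$. Put $k=|A\setminus B|$, $l=|B\setminus A|$, $\Pi_0=\Pi_{A\cap B}$, and let $z=(I-\Pi_0)Q(f_u(M_i))_{i\le n}$. The vector $z$ is a combination of the $Q\psi_T$ with $T\subset A\cup\{u\}$. Its coefficient is $\gamma_{u,T}$ whenever $T$ meets $A\setminus B$. Each $T$ contains at most $d$ units, so
\[
\|z\|^2\ge\{1-o(1)\}\,n\sum_{T\cap(A\setminus B)\ne\emptyset}\gamma_{u,T}^2\ge\{1-o(1)\}\frac{nka^2}d .
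\]
Moreover, $z$ is orthogonal to the range of $\Pi_0$. The other vectors spanning the range of $\Pi_B$ do not occur in the expansion of $z$. The Gram bound therefore gives $\|\Pi_Bz\|=o(\|z\|)$.

The projections $\Pi_A-\Pi_0$ and $\Pi_B-\Pi_0$ have ranks at most $k(s+1)^{d-1}$ and $l(s+1)^{d-1}$, and $(s+1)^{d-1}=o(\log N)$. A projection $P$ satisfies $\|P\varepsilon\|\le\sqrt{\operatorname{rank}P}+\sqrt{2t}$ except with probability $e^{-t}$. Given $k$ and $l$, there are at most $s^k$ sets $A\cap B$ and at most $s^kN^l$ sets $B$. Take $t=k\log(s\log N)$ for the first projection, and $t=k\log(s\log N)+l\log(N\log N)$ for the second. With probability tending to one, for all $B$,
\[
\|(\Pi_A-\Pi_0)\varepsilon\|^2=o(k\log N),\qquad
\|(\Pi_B-\Pi_0)\varepsilon\|^2\le\{2+o(1)\}l\log N+o(k\log N).
\]
Consequently,
\begin{align*}
\|\Pi_AY_u\|^2-\|\Pi_BY_u\|^2
&=\|z+(\Pi_A-\Pi_0)\varepsilon\|^2-\|\Pi_Bz+(\Pi_B-\Pi_0)\varepsilon\|^2\\
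&\ge\{2r/d-o(1)\}k\log N-\{2+o(1)\}l\log N\\
&>2r'(k-l)\log N .
\end{align*}
Thus $\max_u\Prob(\hat{\mathcal N}_u\ne\mathcal N_u)\to0$. Each wrong unit contributes at most $2s$ errors and $|J|\ge Ns/2$, so $\E\Jac(J,\hat J)\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}: lower bounds}

Set $\sigma=1$ and $\beta_u=0$, and fix an integer $s'\in[s/2,s]$. For each $u$, choose $s'$ disjoint groups of $G=\lfloor(N-1)/s'\rfloor$ other units. Draw $j_{ul}$ uniformly from group $l$, independently over $l$. Then draw $f_u$ with neighbor set $\{j_{u1},\dots,j_{us'}\}$. These draws are independent across $u$ and independent of $M$. Let $\bar I$ be the average over $(u,l)$ of the mutual information $I(j_{ul};Y_u\mid M)$. The first lemma is a list version of Fano's inequality.

\begin{lem}\label{lem:fano}
Under such a prior, every design and detector satisfy
\[
\E\Jac(J,\hat J)\le\{1+o(1)\}\,\bar I/\log(N/s)+o(1).
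\]
\end{lem}

\begin{proof}
Put $t=\log N$. Let $\tilde{\mathcal N}_u$ be the set selected for $u$ if it has at most $ts'$ elements, and the empty set otherwise. Then
\[
|J\cap\hat J|\le\sum_u|\mathcal N_u\cap\tilde{\mathcal N}_u|+|\hat J|/t,\qquad |J\cup\hat J|\ge\max(Ns',|\hat J|).
\]
So $\E\Jac\le\pi+1/t$, where $\pi=\Prob(j_{ul}\in\tilde{\mathcal N}_u)$ for uniformly random $(u,l)$. If $j_{ul}$ were redrawn independently of the data, this probability would be at most $t/G$. Given $M$, the outcomes of other units are independent of $(j_{ul},Y_u)$. The data processing inequality thus gives $\bar I\ge\pi\log(G/t)-\log2$. Finally, $\log(G/t)\sim\log(N/s)$.
\end{proof}

\paragraph{The bound in (a).}
Take $s'=d\lfloor s/d\rfloor$ and divide the neighbors into $s'/d$ sets $T$ of size $d$, according to their labels $l$. Let $f_u=a\sum_T\zeta_T\chi_T$ with independent uniform signs $\zeta_T$. This model belongs to $\mathcal F(r)$. By independence of the $j_{ul}$, and comparison with pure noise,
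\[
\sum_lI(j_{ul};Y_u\mid M)\le I(f_u;Y_u\mid M)\le\tfrac12\sum_i\E f_u(M_i)^2=\frac{na^2s'}{2d}.
\]
Hence $\bar I\le(r/d)\log(N/s)$, and Lemma~\ref{lem:fano} applies.

This argument does not need $d$ to be fixed. Also $|D_jf_u|=a$ for each neighbor and $\|f_u\|_4\le3^{1/4}a\sqrt{s/d}$. So Assumption~\ref{as:r}(b) holds when $r\le d$ and $n\gg s\log N$.

\paragraph{The prior for (b) and (d).}
Take $s'=s$, fix $\eta>0$, and put $\tau^2=(1+\eta)a^2/(ds^{d-1})$. Writing $j_l$ for $j_{ul}$, let
\[
f_u(x)=\tau\sum_{l_1,\dots,l_d=1}^sg_{l_1\cdots l_d}\,x_{j_{l_1}}\cdots x_{j_{l_d}},
\]
with independent standard normal coefficients. This is the $d$-spin Hamiltonian of statistical physics.

The coefficients of degree exactly $d$ are independent $N(0,d!\tau^2)$. So $\theta_{uj_l}^2$ is at least $d!\tau^2$ times a chi-square variable with $\nu=\binom{s-1}{d-1}$ degrees of freedom. We have $d!\tau^2\nu=\{1+\eta+o(1)\}a^2$ and $\nu\ge s-1\gg\log N$. The bound $\Prob\{\chi^2_\nu\le(1-t)\nu\}\le e^{-\nu t^2/4}$ and a union bound show that the model lies in $\mathcal F(r)$ with probability tending to one. The worst-case accuracy over $\mathcal F(r)$ is therefore at most the prior average plus $o(1)$.

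Let $v_l\in\{-1,1\}^n$ list the treatments of $j_l$, and write $A^{\circ k}$ for an entrywise power. Define
\[
\Gamma=\sum_{l=1}^sv_lv_l^\top,\qquad
B_l=I+\tau^2(\Gamma-v_lv_l^\top)^{\circ d},\qquad
\Delta_l=I+\tau^2\Gamma^{\circ d}-B_l .
\]
Given $M$ and the neighbors, $Y_u\sim N(0,B_l+\Delta_l)$, and $B_l$ does not depend on $j_l$. Since $j_l$ is independent of the other neighbors $j_{-l}$,
\begin{equation}\label{eq:mi}
I(j_l;Y_u\mid M)\le I(j_l;Y_u\mid M,j_{-l})\le\E\KL_l,
\end{equation}
where $\KL_l$ is the Kullback--Leibler divergence of $N(0,B_l+\Delta_l)$ from $N(0,B_l)$. Put $H=dn\tau^2s^{d-1}=2(1+\eta)r\log(N/s)$. The key inequality is deterministic.

\begin{lem}\label{lem:key}
For all $v_1,\dots,v_s\in\{-1,1\}^n$, $d\ge2$, $\delta\in(0,1/2)$ and integers $W\ge1$,
\[
\frac2s\sum_{l=1}^s\KL_l\le H\left\{\frac{1+\delta}{1-\delta}\cdot\frac1{r_d}+2\delta+\frac{2dH}W+\frac{2dW}{\delta^2s}\right\}.
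\]
\end{lem}

\begin{proof}
If $0\preceq A\preceq A'$ and $k\ge1$, then factoring the difference of powers and using Schur's theorem gives
\begin{equation}\label{eq:schur}
0\preceq A'^{\circ k}-A^{\circ k}\preceq k(A'-A)\circ A'^{\circ(k-1)},
\end{equation}
where the zeroth power is the matrix of ones. In particular, as $\Gamma_{ii}=s$,
\begin{equation}\label{eq:delta}
0\preceq\Delta_l\preceq d\tau^2(v_lv_l^\top)\circ\Gamma^{\circ(d-1)},\qquad\tr\Delta_l\le H.
\end{equation}
Let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of $B_l^{-1/2}\Delta_lB_l^{-1/2}$. Since $B_l\succeq I$, their sum is at most $H$. With $\phi(x)=x-\log(1+x)$,
\begin{equation}\label{eq:kl}
2\KL_l=\sum_i\phi(\lambda_i)\le H .
\end{equation}

\emph{Step 1: splitting the design.} Let $\Pi$ project onto the span of $\min(W,n)$ leading eigenvectors of $\Gamma$. Put $y_l=\Pi v_l$ and $z_l=v_l-y_l$. Then $\Gamma=\Gamma_0+\Gamma_1$, where
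\[
\Gamma_0=\sum_ly_ly_l^\top,\qquad\Gamma_1=\sum_lz_lz_l^\top\preceq(ns/W)I .
\]
The last bound holds because $\tr\Gamma=ns$. Let $\ell_l=y_l^\top\Gamma_0^+y_l$, with $\Gamma_0^+$ the pseudoinverse. Then $y_ly_l^\top\preceq\ell_l\Gamma_0$ and $\sum_l\ell_l=\operatorname{rank}\Gamma_0\le W$. Call $l$ \emph{good} if $2d\ell_l\le\delta^2$. At most $2dW/\delta^2$ indices are not good.

\emph{Step 2: a matrix bound for good indices.} By \eqref{eq:schur} and Schur's theorem,
\[
\Gamma^{\circ(d-1)}\preceq\Gamma_0^{\circ(d-1)}+(d-1)\Gamma_1\circ\Gamma^{\circ(d-2)}
\preceq\Gamma_0^{\circ(d-1)}+\frac{dns^{d-1}}WI .
\]
Insert this in \eqref{eq:delta}. Since $(v_lv_l^\top)\circ I=I$,
\[
\Delta_l\preceq d\tau^2(v_lv_l^\top)\circ\Gamma_0^{\circ(d-1)}+(dH/W)I .
\]
Next, we have
\[
v_lv_l^\top\preceq(1+\delta)z_lz_l^\top+(2\ell_l/\delta)\Gamma_0,\qquad
\tau^2\Gamma_0^{\circ d}\preceq\tau^2\Gamma^{\circ d}\preceq B_l+\Delta_l .
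\]
Put $A_l=d\tau^2(z_lz_l^\top)\circ\Gamma_0^{\circ(d-1)}\succeq0$. For good $l$, these bounds give
\[
\Delta_l\preceq(1+\delta)A_l+\delta(B_l+\Delta_l)+(dH/W)B_l .
\]
Rearranging,
\[
\Delta_l\preceq\frac{1+\delta}{1-\delta}A_l+\mu B_l,\qquad\mu=2\delta+2dH/W .
\]

\emph{Step 3: from matrices to divergences.} Since $\phi(x)\le x^2/2$ and $\phi'\le1$, we have $\phi(x)\le\mu x+(x-\mu)_+$ for $x\ge0$. By Step 2 and monotonicity of eigenvalues, for good $l$,
\[
2\KL_l\le\mu H+\frac{1+\delta}{1-\delta}\tr(B_l^{-1}A_l)\le\mu H+\frac{1+\delta}{1-\delta}\tr A_l .
\]
For each $i$, the diagonal entries $(\Gamma_0)_{ii}$ and $(\Gamma_1)_{ii}$ are nonnegative and sum to $s$. So \eqref{eq:rd} gives
\[
\sum_l\tr A_l=d\tau^2\sum_{i=1}^n(\Gamma_1)_{ii}\,(\Gamma_0)_{ii}^{d-1}\le\frac{d\tau^2ns^d}{r_d}=\frac{sH}{r_d}.
\]
Sum over the good indices, and use \eqref{eq:kl} for the others.
\end{proof}

\paragraph{Proof of (b).}
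Here $H\asymp\log N=o(s)$. With $W=\lceil\sqrt{Hs}\,\rceil$, the last two terms in Lemma~\ref{lem:key} tend to zero. By \eqref{eq:mi}, uniformly over designs,
\[
\limsup\frac{\bar I}{\log(N/s)}\le(1+\eta)\,r\left\{\frac{1+\delta}{(1-\delta)r_d}+2\delta\right\}.
\]
Apply Lemma~\ref{lem:fano}, and let $\delta$ and $\eta$ tend to zero.

\paragraph{Proof of (d).}
By $\phi(x)\le x^2/2$, $B_l\succeq I$ and \eqref{eq:delta},
\[
4\KL_l\le\|\Delta_l\|_F^2\le d^2\tau^4\sum_{i,i'}\Gamma_{ii'}^{2d-2}.
\]
Under the independent design, $\Gamma_{ii'}$ is a sum of $s$ independent signs for $i\ne i'$. Hence $\E\Gamma_{ii'}^{2d-2}\le Cs^{d-1}$, and
\[
\E\KL_l\le CH^2(n^{-1}+s^{1-d})\le CH^2s^{1-d}.
\]
Thus $\bar I/\log(N/s)\le Cr^2\log N/s^{d-1}\to0$, and Lemma~\ref{lem:fano} completes the proof. \qed

\end{document}
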